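# Simulating the Latent Sample in the High Dimensional Latent Gaussian Copula Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In several problems, rank-based estimators for binary and mixed data attain the rates that are available when the latent Gaussian vectors are observed. We show that the latent sample itself can be simulated. For well conditioned latent correlation matrices, a randomized map that does not involve the unknown parameters turns $(\rho+o(1))n$ binary observations into $n$ vectors whose joint law is within $n^{-A}$, in total variation, of the law of $n$ latent observations. Here $A$ is arbitrary, and $\rho$ is a dimension-free constant, the worst-case variance inflation of the Kendall's tau estimator. Every Gaussian procedure therefore transfers to binary data, under every bounded loss. The result needs no sparsity when $d\le n^{1-\epsilon}$. In any polynomial dimension it holds for sparse latent graphs whose edges exceed a multiple of $\sqrt{\log n/n}$. The dimension exponent and the order of the signal strength are both optimal: when $d\ge n^{1+\epsilon}$, one weaker edge in an unknown position makes simulation impossible. Near independence the constant is also optimal, and it equals $\pi^2/4$ for median splits.

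**Keyword:** Cumulant, Gaussian copula, Latent variable, Le Cam deficiency, Mixed data, Rank-based statistic

## 1 Introduction

The latent Gaussian copula model treats discrete and continuous measurements as monotone images of an unobserved Gaussian vector. Fan et al. (2014) estimated its correlation matrix by inverting a bridge function of Kendall's tau. They showed that the resulting graph and eigenvector estimators satisfy error bounds of the same order as their counterparts based on the latent vectors. The approach has been extended to ordinal, truncated and general mixed data (Feng and Ning, 2019; Yoon et al., 2020; Göbler et al., 2022). Spectral norm bounds were obtained by Mitra and Zhang (2014) for continuous margins and by Dirksen et al. (2022) for signs.

Each of these results concerns particular estimators and particular losses. They leave open whether binary data are as useful as latent data for all purposes, and at what price in sample size. The natural formulation is that of Le Cam (1964): can $N$ binary observations be transformed into $n$ latent observations without knowledge of the parameters?

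Classical answers to such questions localize with a pilot estimator and then apply a Gaussian approximation (Nussbaum, 1996). That approximation fails in the dimensions of interest here. Even a Wishart matrix is close to Gaussian in total variation only when $d^3\ll n$ (Bubeck et al., 2016). Reductions beyond the central limit regime were developed by Brennan and Bresler (2020) for planted problems, by Lou et al. (2024) for location families, and by Bresler and Harbuzova (2025) for spiked Gaussian models. They use independent coordinates or exact Gaussian structure in the source. Dichotomized vectors have neither, and all their cumulants depend on the unknown parameters.

We prove that $N=(\rho+o(1))n$ suffices in two settings. The first is an unstructured correlation matrix with $d\le n^{1-\epsilon}$, which may have nearly $n^2$ parameters. The second is a sparse graph in any polynomial dimension, with a signal strength of the order under which Fan et al. (2014) obtain sign consistency. We also prove that the first statement fails for $d\ge n^{1+\epsilon}$, and that the second fails for weaker edges.

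The construction rests on a fixed point. Suppose that we already had an exactly Gaussian observation of the parameter. We could use it to generate artificial noise whose cumulants cancel those of Kendall's tau on a fresh batch, and the sum would be another Gaussian observation of the parameter. This update is a contraction, so it forgets its input and can be started without the Gaussian observation.

Several ingredients are borrowed. Adjusting cumulants by Hermite polynomials goes back to Cornish and Fisher (1938), and unbiased estimation by imaginary noise is as in Stefanski (1989). We use the cumulant expansion of Nourdin and Peccati (2010). Our bound for tensor networks is in the spirit of Mingo and Speicher (2012). Related ideas, namely bounding all splits of a derivative tensor and maintaining a mean observed in exactly Gaussian noise, occur in work on log-concave sampling (OpenAI, 2026).

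Section 2 gives the background. Section 3 states the main results, and Section 4 describes the construction. Mixed data are treated in Section 5, and limitations in Section 6. All proofs are in the appendix.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{\max}$ the largest absolute entry, and $\|\cdot\|_{L_1}$ the largest absolute row sum.

The indices of a tensor are called its *legs*. Dividing the legs into two nonempty groups turns the tensor into a matrix. The *split norm* $\|\cdot\|_\flat$ is the largest spectral norm over all such splits. The derivative $\nabla^l$ adds $l$ legs, whereas a directional derivative $\partial_v$ adds none. The $k$th cumulant tensor of $F$ is $\kappa_k(F)$.

For a possibly random $\xi$, we write $\xi\prec a$ if $(\mathbb E|\xi|^p)^{1/p}\le C_{p,\nu}n^\nu a$ for all $p\ge1$ and $\nu>0$. This relation is preserved by products and by maxima over polynomially many terms. The letters $g,g',g_0$ denote independent standard Gaussian vectors.

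### 2.2 Latent Gaussian Copula Model

Let $Z\sim N_d(0,\Sigma)$, where $d\ge2$ and $\Sigma$ is a correlation matrix. We observe $X_j=I(Z_j>\Delta_j)$, with unknown cutoffs $\Delta_j$. Put $\Omega=\Sigma^{-1}$. For constants $\Lambda>1$ and $M\ge0$, let $\Theta_d$ be the set of parameters satisfying the following conditions.

(A1) The eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$.

(A2) $|\Delta_j|\le M$ for all $j$.

Let $\Theta_d(s,K,\beta)$ be the subset on which $\Omega$ has at most $s$ nonzero entries per row, $\|\Omega\|_{L_1}\le K$, and every nonzero entry of $\Omega$ has magnitude at least $\beta$.

For binary data, Kendall's tau is twice the sample covariance. The estimator $\widehat{\mathbf R}$ of Fan et al. (2014) solves the sample version of
$$\mathrm{Cov}(X_j,X_k)=\Phi_2(\Delta_j,\Delta_k,\Sigma_{jk})-\Phi(\Delta_j)\Phi(\Delta_k),\qquad \mathbb EX_j=1-\Phi(\Delta_j).$$
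Here $\Phi_2$ is the standard bivariate normal distribution function, with density $\phi_2$. Write $X^c=X-\mathbb EX$. Differentiating these equations shows that the influence function $\mathrm{IF}$ of $\widehat{\mathbf R}$ has zero diagonal and off-diagonal entries
$$\mathrm{IF}_{jk}=\frac{X^c_jX^c_k-\mathrm{Cov}(X_j,X_k)+a_{jk}X^c_j+a_{kj}X^c_k}{\phi_2(\Delta_j,\Delta_k;\Sigma_{jk})},\qquad a_{jk}=\Phi\Bigg(\frac{\Delta_k-\Sigma_{jk}\Delta_j}{\sqrt{1-\Sigma_{jk}^2}}\Bigg)-\Phi(\Delta_k).\tag{1}$$

### 2.3 Gaussian Approximation by Cumulants

Let $F$ be a smooth vector-valued function of a standard Gaussian vector, with derivatives of polynomial growth. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Following Nourdin and Peccati (2010), define tensors with $k$ legs by
$$\Gamma_1(F)=F,\qquad \Gamma_{k+1}(F)=\int_0^\infty e^{-t}\langle P_t\nabla\Gamma_k(F),\nabla F\rangle\,dt,\tag{2}$$
where only the two gradient legs are contracted. Like $\kappa_k$, the map $\Gamma_k$ is homogeneous of degree $k$ and is additive over functions of disjoint sets of Gaussian variables.

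**Lemma 2.1.** *Let $L\ge2$ and $\mathbf V_0\succeq0$, and let $g'$ be independent of $F$. The total variation distance between the law of $F+g'$ and $N(0,\mathbf V_0+\mathbf I)$ is at most*
$$C_L\Big\{\sum_{k=1}^L|\kappa_k(F)-I(k=2)\mathbf V_0|+\mathbb E|\Gamma_{L+1}(F)|\Big\}.$$

## 3 Simulating the Latent Sample from Binary Data

### 3.1 Main Result

**Definition 3.1.** For $\Theta\subset\Theta_d$, the deficiency of $N$ binary observations with respect to $n$ latent observations is
$$\delta(N,n;\Theta)=\inf_{\mathsf K}\sup_{(\Sigma,\Delta)\in\Theta}\mathrm{TV}\big\{\mathsf K\,\mathbb P_{\Sigma,\Delta}^{\otimes N},\,N_d(0,\Sigma)^{\otimes n}\big\},$$
where $\mathbb P_{\Sigma,\Delta}$ is the law of $X$ and $\mathsf K$ ranges over Markov kernels.

**Definition 3.2.** The variance inflation of Kendall's tau is
$$\rho(\Sigma,\Delta)=\sup_{B=B^T\ne0}\frac{\mathrm{Var}\langle B,\mathrm{IF}\rangle}{2\,\mathrm{Tr}(B\Sigma B\Sigma)},\qquad \rho(\Theta)=\sup_\Theta\rho(\Sigma,\Delta).$$

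The denominator is $\mathrm{Var}(Z^TBZ)$. Thus $\rho$ compares the asymptotic variance of $\widehat{\mathbf R}$ with that of the latent sample covariance matrix.

**Lemma 3.1.** *The quantity $\rho(\Theta_d)$ is bounded by a constant depending only on $\Lambda$ and $M$.*

**Theorem 3.1.** *Fix $\Lambda,M$, $K>1$, $A\ge1$, $\epsilon\in(0,1/2)$ and $\gamma>0$. There are constants $C_0,n_0$ with the following property. Let $n\ge n_0$, and suppose that one of the following holds.*

*(1) (No structure) $\Theta\subset\Theta_d$ and $d\le n^{1-\epsilon}$.*

*(2) (Sparse graph) $\Theta\subset\Theta_d(s,K,\beta)$, where $d\le n^A$, $s\le n^{1/2-\epsilon}$ and $\beta\ge C_0\sqrt{\log n/n}$.*

*Then*
$$\delta(N,n;\Theta)\le n^{-A}\qquad\text{for all }N\ge\{\rho(\Theta)+\gamma\}n.$$

The output is a new sample from the latent law. It does not reconstruct the vectors that generated the data. Applying a Gaussian procedure to the output gives the following consequence.

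**Corollary 3.1.** *In the setting of Theorem 3.1, every procedure based on $n$ latent observations has a counterpart based on $N$ binary observations such that their risks differ by at most $n^{-A}$. This holds simultaneously for all parameters in $\Theta$ and all losses with values in $[0,1]$.*

The corollary covers error probabilities in any norm, the size and power of any test, simultaneous coverage, and false discovery rates. Constants and limiting distributions are preserved along with rates. For example, in case (1) the exact Gaussian $t$-tests for partial correlations become tests for latent edges, and their joint law is correct up to $n^{-A}$.

### 3.2 Optimality

The first result identifies the exact price of dichotomization near independence. Put
$$\rho_M=\max_{|x|\le M}\{\Phi(x)\Phi(-x)/\phi(x)^2\}^2,\qquad\text{so that }\rho_0=\pi^2/4.$$

**Theorem 3.2.** *Fix $c\in(0,1/2)$. Let $d\le n^{1-\epsilon}$, let $\Theta=\{(\Sigma,\Delta)\in\Theta_d:\|\Sigma-\mathbf I\|_2\le n^{-c}\}$, and let $N/n\to\lambda$. Then $\delta(N,n;\Theta)\to0$ if $\lambda>\rho_M$, and $\liminf\delta(N,n;\Theta)>0$ if $\lambda<\rho_M$.*

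The second result shows that the dimension exponent in case (1) and the order of $\beta$ in case (2) cannot be improved.

**Theorem 3.3.** *Fix $\epsilon,\lambda>0$ and $K>1$. There is $c>0$ such that, if $n^{1+\epsilon}\le d\le n^A$ and $N\le\lambda n$, then*
$$\liminf_{n\to\infty}\ \delta\big(N,n;\Theta_d(2,K,c\sqrt{\log n/n})\big)>0.$$
*This remains true when $\Delta=0$ is known and the graph has exactly one edge.*

## 4 Construction of the Kernel

### 4.1 Localization

Let $\mathcal E$ be a symmetric set of index pairs that contains the diagonal and has at most $s$ elements per row. Let $\mathbb S$ be the space of symmetric matrices supported on $\mathcal E$. Let $P$ be the projection onto $\mathbb S$, and let $P^\circ$ be the projection that also deletes the diagonal. We use the parameter $\theta=(\Omega,\Delta)\in\mathbb V=\mathbb S\times\mathbb R^d$ and the norm $\|(H,x)\|_*=\max(\|H\|_2,\|x\|_\infty)$. Set
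$$m=\lceil n^{1-\epsilon}\rceil,\quad r=n^{-\epsilon/4},\quad \eta=r^{1/3},\quad L=\lceil12(2A+3)/\epsilon\rceil,\quad \mathcal B=\{h\in\mathbb V:\|h\|_*\le2r\}.$$
Note that $\sqrt{m/n}\asymp r^2$. We call an error *negligible* if it is $O(n^{-A-1})$. In particular, $\sqrt{nD}\,\eta^L$ is negligible when $D\le2n^{A+1}$.

In this section $\gamma\le1/20$ and $n$ is large. The constants $C_1,C_2$ depend only on $\Lambda,M$. Other constants may also depend on $A,\epsilon,\gamma$.

**Theorem 4.1.** *Let $d\le n^A$, $s\le n^{1-\epsilon}$ and $\theta_0\in\mathbb V$. Suppose that every element of $\Theta\subset\Theta_d$ has the form $\theta_0+h$, with $h\in\mathbb V$ and $\|h\|_*\le r$. Then $\delta(N,n;\Theta)$ is negligible for $N\ge\{\rho(\Theta)+C_2\gamma\}n$.*

Theorem 3.1 follows by obtaining $\mathcal E$ and $\theta_0$ from a pilot sample. The lemmas below are stated under the assumptions of Theorem 4.1.

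### 4.2 A Smoothed Kendall's Tau Statistic

Choose smooth, strictly positive densities $f_0,f_1$ on $[-1,2]$, with means $0,1$ and variances at most $\gamma$. Replace each observed bit $X_j$ by an independent draw $Y_j\sim f_{X_j}$. For a batch of $m$ observations, let $\widehat{\mathbf S}$ and $\widehat p$ be the unbiased sample covariance matrix and the sample mean of $Y$. Define
$$T=(\mathbf I+P^\circ\widehat{\mathbf S},\ \widehat p),\qquad \mu(\theta)=\big(\mathrm{diag}(\Omega^{-1})+P^\circ\mathrm{Cov}_\theta(X),\ \mathbb E_\theta X\big).$$
These definitions make sense throughout $\theta_0+\mathcal B$, where $\Omega^{-1}$ need not have unit diagonal. At the true parameter, $\mathbb E_\theta T=\mu(\theta)$. Put $\chi_1=\sqrt m\,\mu$, and for $k\ge2$ let $\chi_k(\theta)$ be $\kappa_k(\sqrt m\,T)$ under $\theta$.

**Lemma 4.1.** *For fixed $a,l\ge0$ and $k\ge1$ with $k+l\ge2$, uniformly over $\theta_0+\mathcal B$ and $\|v\|_*\le1$,*
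$$\|\partial_v^a\nabla^l\chi_k\|_\flat\prec m^{l/2}.$$
*Moreover, $T$ is equal in law to a smooth function of a Gaussian vector for which $\|\Gamma_k(\sqrt m\,T)\|_\flat\prec1$ for all $k\ge2$.*

Put $\mathbf J=\nabla\mu(\theta_0)$ and $\mathbf V=\mathbf J^{-1}\chi_2(\theta_0)\mathbf J^{-T}$. Define $\mathcal A_\theta H=P(\Sigma H\Sigma)$ on $\mathbb S$, so that $\mathcal A_\theta/2$ is the Gaussian Fisher information for $\Omega$.

**Lemma 4.2.** *We have $\|\mathbf J^{-1}\|_2\le C_1$ and $\|\mathbf V\|_2\le C_1$. The $\mathbb S$-block of $\mathbf V+2\gamma\mathbf I$ is at most $2\{\rho(\Theta)+C_1\gamma\}\mathcal A_{\theta_0}^{-1}$.*

### 4.3 Cancellation of Cumulants

Let $\tau\asymp n^{-1/2}$. For a polynomial $c$ on $\mathbb V$ whose values are tensors with $k$ legs, put
$$[c]=\max_{l\ge0,\ k+l\ge2}\ \sup_{\mathcal B}\ \tau^l\|\nabla^lc\|_\flat .$$
The next lemma produces noise whose cumulants are prescribed functions of the unknown $h$. It uses only a Gaussian observation of $h$.

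**Lemma 4.3.** *For $k\le L$, let $c_k$ be a polynomial of degree at most $L$ with values in the symmetric $k$-tensors over $\mathbb R^D$, and suppose that $[c_k]\le C\eta^k$. There is a polynomial $U:\mathbb V\times\mathbb R^D\to\mathbb R^D$ with the following properties.*

*(1) (Cumulants) For every $h\in\mathcal B$, the vector $U^*=U(h+\tau g_0,g)$ satisfies*
$$\sum_{k=1}^L|\kappa_k(U^*)-I(k=2)\mathbf I-c_k(h)|+\mathbb E|\Gamma_{L+1}(U^*)|\le C'\sqrt D\,\eta^L.$$

*(2) (Contraction) For all $y,y'\in\mathcal B$,*
$$\mathbb E|U(y,g)-U(y',g)|^2\le C'\eta^2\tau^{-2}|y-y'|^2.$$

Let $\overline T$ be the average of $T$ over $q$ fresh batches, where $qm\asymp n$. Let $\Pi$ be the Euclidean projection onto $\mathcal B$. One *round* of the algorithm is the update
$$y\ \longmapsto\ \mathbf J^{-1}\{\overline T-\mu(\theta_0)\}+\sqrt{\gamma/(qm)}\,\{U(\Pi y,g)+g'\}.\tag{3}$$
The polynomial $U$ is chosen to cancel three features of the first term: its bias, the unknown part of its covariance, and its higher cumulants. Running $L+1$ rounds from $y=0$ gives a Gaussian observation of $h$.

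**Lemma 4.4.** *Let $\lambda$ lie in a fixed compact subset of $(0,\infty)$. At most $(\lambda+\gamma)n$ binary observations suffice to simulate $N\{h,(\mathbf V+2\gamma\mathbf I)/(\lambda n)\}$ with negligible error.*

The last step passes from this observation to latent vectors, with almost no further loss. Let $H$ be the matrix part of $h$.

**Lemma 4.5.** *From independent observations with laws $N[H,\,2\mathcal A_{\theta_0}^{-1}/\{(1+8\gamma)n\}]$ and $N(h,\tau^2\mathbf I)$, where $\tau\asymp n^{-1/2}$, one can simulate $N_d(0,\Sigma)^{\otimes n}$ with negligible error.*

## 5 Latent Gaussian Copula Model for Mixed Data

Suppose now that each $X_j$ is an unknown nondecreasing function of $Z_j$. This includes continuous, binary, ordinal, count and truncated variables. Replace (A2) by the following condition, which holds automatically for continuous margins.

(A2') For each $j$ there is $x_j$ such that $\Phi(-M)\le\mathbb P(X_j>x_j)\le\Phi(M)$.

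**Corollary 5.1.** *Under (A1) and (A2'), Theorem 3.1 holds for mixed data, uniformly over the margins, with $\rho(\Theta)$ replaced by a constant depending only on $\Lambda$ and $M$.*

## 6 Discussion

In the settings of Theorem 3.1, a ratio of asymptotic variances bounds the cost of dichotomization in every decision problem with bounded loss. Theorem 3.3 shows that this is strictly stronger than matching rates of convergence. The entrywise rates of Fan et al. (2014) hold for one-edge graphs with $d\ge n^{1+\epsilon}$, although the latent sample cannot be simulated there.

The results have several limitations. Condition (A1) is stronger than the pairwise condition of Fan et al. (2014). We do not treat superpolynomial dimension, or unstructured matrices with $d=n^{1+o(1)}$. Optimality of $\rho$ is proved only near independence. Elsewhere one expects the ratio of Fisher informations to be the right constant, and proving this would require an analogue of Lemma 4.1 for the full probit score. Finally, the kernel uses polynomials of high degree and $n_0$ is large, so it is not intended for practical use.

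## A Appendix

We use the following inequality of Tropp (2012). If $S_i$ are independent centered symmetric $D\times D$ matrices with $\|S_i\|_2\le R$ and $\|\sum\mathbb ES_i^2\|_2\le v$, then
$$\mathbb P\Big(\Big\|\sum S_i\Big\|_2\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).\tag{4}$$
For a Gaussian matrix series, (4) holds with $R$ replaced by $0$.

A *network* is a tensor obtained from finitely many tensors, called its vertices, by contracting pairs of legs that belong to different vertices.

**Lemma A.1.** *If a network is connected and every vertex keeps an uncontracted leg, then its split norm is at most the product of the split norms of its vertices.*

*Proof.* By merging adjacent vertices, it suffices to treat two vertices $S$ and $S'$. Split the free legs into inputs and outputs. Both groups are nonempty and both vertices have free legs. So, after possibly exchanging names, $S$ has an input leg and $S'$ has an output leg. Regard the contracted legs as outputs of $S$ and inputs of $S'$. The resulting matrix is $(\mathbf I\otimes S')(S\otimes\mathbf I)$, and each factor uses a split into nonempty groups. □

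We also use two elementary facts. First, $|S|\le\sqrt D\|S\|_\flat$ if some leg of $S$ has dimension $D$. Second, applying a linear map to one leg multiplies the split norm by at most the norm of that map.

### A.1 Proof of Lemma 2.1

*Proof.* The identity $\mathrm{Cov}(f,f')=\int_0^\infty e^{-t}\mathbb E\langle P_t\nabla f,\nabla f'\rangle dt$, applied $L$ times, gives
$$\mathbb E\langle F,\nabla\varphi(F)\rangle=\sum_{k=1}^L\langle\mathbb E\Gamma_k,\mathbb E\nabla^k\varphi(F)\rangle+\mathbb E\langle\Gamma_{L+1},\nabla^{L+1}\varphi(F)\rangle.\tag{5}$$
Take $\varphi(x)=e^{it\langle v,x\rangle}$ and compare powers of $t$. This shows that the symmetrization of $\mathbb E\Gamma_k$ is $\kappa_k(F)/(k-1)!$.

For a Borel set $S$, let $\varphi(x)=\mathbb P(x+g'\in S)$. Bessel's inequality for Hermite polynomials gives $|\nabla^k\varphi|\le\sqrt{k!}$. Let $F_0\sim N(0,\mathbf V_0)$ be independent of $F$, and put $F_t=tF+\sqrt{1-t^2}F_0$. Then
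$$\frac d{dt}\mathbb E\varphi(F_t)=\mathbb E\langle F,\nabla\varphi(F_t)\rangle-t\,\langle\mathbf V_0,\mathbb E\nabla^2\varphi(F_t)\rangle.$$
By (5), applied conditionally on $F_0$, the first term equals
$$\sum_{k=1}^L\frac{t^{k-1}}{(k-1)!}\langle\kappa_k(F),\mathbb E\nabla^k\varphi(F_t)\rangle+t^L\,\mathbb E\langle\Gamma_{L+1},\nabla^{L+1}\varphi(F_t)\rangle.$$
Integrating over $t\in[0,1]$ completes the proof. □

### A.2 Proof of Lemma 4.1

*Proof.* On $\theta_0+\mathcal B$, the spectrum of $\Omega$ lies in $[1/(2\Lambda),2\Lambda]$. Put $\sigma^2=1/(4\Lambda)$ and $\omega(x)=(x^{-1}-\sigma^2)^{1/2}$. The function $\omega$ is analytic near that interval.

Write $Z=W+\sigma g$, with $W\sim N\{0,\omega(\Omega)^2\}$. Given $W$, the $Y_j$ are independent with densities $(1-\pi_j)f_0+\pi_jf_1$, where $\pi_j=\Phi\{(W_j-\Delta_j)/\sigma\}$. These densities are bounded below, so their quantile function is smooth on $[0,1]^2$ as a function of $\pi_j$ and the level. Hence the $m\times d$ batch has the representation
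$$\mathbf Y=\psi(\mathbf W-\mathbf 1\Delta^T,\mathbf G'),\qquad \mathbf W=\mathbf G\,\omega(\Omega).\tag{6}$$
Here $\mathbf G,\mathbf G'$ are standard Gaussian matrices, and $\psi$ acts entrywise and has bounded derivatives of every order.

In this proof, $\nabla$ is the joint derivative in $(\sqrt m\,\theta,\mathbf G,\mathbf G')$, while $\partial_v$ is the unscaled derivative in $\theta$. Call a map $F$ *regular* if $\|\partial_v^a\nabla^lF\|_\flat\prec1$ for all $a\ge0$ and $l\ge1$.

*Step 1: two estimates.* Consider the tensor $\mathsf t(B,H,B')=m^{-1/2}\langle BH,B'\rangle$, where $B,B'\in\mathbb R^{m\times d}$ and $H\in\mathbb S$. The split isolating $H$ has norm one. For an orthonormal basis $(H_\alpha)$ of $\mathbb S$,
$$\sum_\alpha|BH_\alpha|^2\le\sum_{(j,k)\in\mathcal E}|Be_je_k^T|^2\le s|B|^2.\tag{7}$$
So the other two splits have norm at most $\sqrt{s/m}$, and $\|\mathsf t\|_\flat\le1$.

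Let $\|B\|_{\mathcal E}$ be the maximum over $j$ of the spectral norm of the submatrix of $B$ with columns $\{k:(j,k)\in\mathcal E\}$. Computing $BH$ column by column gives
$$\|\mathsf t(B,\cdot,\cdot)\|_\flat\le m^{-1/2}\|B\|_{\mathcal E}.\tag{8}$$
A standard Gaussian matrix has $\|\cdot\|_{\mathcal E}\prec\sqrt m$. By Jensen's inequality, so does any centered Gaussian matrix with covariance at most $\mathbf I$.

Pisier's (1986) inequality states that, for any norm and any $p\ge1$, the $L^p$ norm of $\|F(G)-\mathbb EF\|$ is at most $\pi/2$ times that of $\|\nabla_GF(G)[\widetilde G]\|$. Here $G,\widetilde G$ are independent standard Gaussian vectors. Conditioning on $G$, we conclude that every regular $\mathbb R^{m\times d}$-valued map satisfies
$$\|\partial_v^aF-\mathbb E\partial_v^aF\|_{\mathcal E}\prec\sqrt m.\tag{9}$$

*Step 2: $\mathbf W$ is regular.* By Cauchy's formula for $\omega(\Omega)$, every nonzero derivative of $\mathbf W$ is a contour integral of a finite sum of products
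$$\mathbf GB_0\,(m^{-1/2}H_1)\,B_1\cdots(m^{-1/2}H_l)\,B_l.$$
The $B_i$ are products of resolvents of $\Omega$ and the matrix part of $v$, so they have bounded spectral norm. The $H_i$ are free legs. The matrix $\mathbf G$ is either a free leg or is evaluated at its random value.

If $\mathbf G$ is free and $l=0$, the product is a bounded linear map. If $l\ge1$, it is a chain of copies of $\mathsf t$, and Lemma A.1 applies. When $\mathbf G$ is evaluated, we bound the first link by (8) and $\|\mathbf GB_0\|_{\mathcal E}\prec\sqrt m$. Minkowski's inequality then shows that $\mathbf W$ is regular.

The map $x\mapsto m^{-1/2}\mathbf 1x^T$ is an isometry, so $\mathbf W-\mathbf 1\Delta^T$ is regular too. The entries of $\partial_v^a(\mathbf W-\mathbf 1\Delta^T)$ are Gaussian with bounded means and variances, so their maximum is $\prec1$.

*Step 3: $\mathbf Y$ is regular.* By the chain rule, $\partial_v^a\nabla^l\mathbf Y$ is a finite sum of star-shaped networks. The leaves are derivatives $\partial_v^{a'}\nabla^{l'}$, with $l'\ge1$, of the arguments of $\psi$. The center is a diagonal tensor. Its entries are derivatives of $\psi$ multiplied by entries of pure $\partial_v$-derivatives of the arguments. The split norm of a diagonal tensor is its largest absolute entry, so Lemma A.1 applies.

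*Step 4: $\sqrt m\,T$ is regular.* Its vector part is a linear image of $\mathbf Y$ under a map of norm one. Let $\mathsf C=\mathbf I-\mathbf 1\mathbf 1^T/m$. Up to an additive constant, the inner product of its matrix part with $H$ is
$$\frac m{m-1}\,\mathsf t(\mathsf C\mathbf Y,P^\circ H,\mathsf C\mathbf Y).$$
Apply Leibniz's rule. If both factors receive a $\nabla$, use Lemma A.1. Otherwise one factor is $\mathsf C\partial_v^a\mathbf Y$. It has mean zero because the rows of $\mathbf Y$ are identically distributed, so (8), (9) and Lemma A.1 apply.

The same argument applies to $\sqrt m\,\mathrm{diag}(\mathbf W^T\mathsf C\mathbf W)/(m-1)$, whose mean is $\sqrt m\{\mathrm{diag}(\Omega^{-1})-\sigma^2\mathbf I\}$. Taking expectations proves the claim for $\chi_1$.

*Step 5: higher cumulants.* Let $F=\sqrt m\,T$. We show by induction that $\|\partial_v^a\nabla^l\Gamma_k(F)\|_\flat\prec1$ for $k\ge2$ and $a,l\ge0$. Derivatives commute with $P_t$ up to factors $e^{-t}$, and $P_t$ contracts every Banach-valued $L^p$ norm. Each term obtained by differentiating (2) contracts a derivative of $\Gamma_k$ with a derivative of $F$. Both derivatives have positive order, and both vertices keep their output legs. Lemma A.1 and Hölder's inequality complete the induction. Taking expectations, symmetrizing and undoing the scaling of $\theta$ gives the bound for $\chi_k$. □

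### A.3 Proofs of Lemmas 3.1 and 4.2

*Proof of Lemma 3.1.* Let $B$ be symmetric with zero diagonal, and put $f(X)=X^{cT}BX^c+b^TX^c$. Define $f(Y)$ in the same way, so that $f(X)=\mathbb E\{f(Y)\mid X\}$. Use one fixed pair $f_0,f_1$. By (6), $Y$ is a Lipschitz function of a standard Gaussian vector, with a constant depending only on $\Lambda$. Two applications of the Gaussian Poincaré inequality give
$$\mathrm{Var}f(X)\le\mathrm{Var}f(Y)\le C\,\mathbb E|2BY^c+b|^2\le C(|B|^2+|b|^2).\tag{10}$$
Condition (A1) implies $|\Sigma_{jk}|\le1-\Lambda^{-1}$ for $j\ne k$, and $\sum_k\Sigma_{jk}^2\le\Lambda^2$. Hence the denominators in (1) are bounded below, and $|a_{jk}|\le C|\Sigma_{jk}|$. It follows that $\mathrm{IF}$ is the image of the centered products and $X^c$ under a linear map of bounded norm. By (10), its covariance operator is bounded. □

*Proof of Lemma 4.2.* Let $\theta$ be the true parameter. Factor $\mu$ into three maps. The first sends $(\Omega,\Delta)$ to $(P\Sigma,\Delta)$. The second passes to correlations, variances and standardized cutoffs. The third passes to $\mu$.

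The derivative of the first map has matrix block $-\mathcal A_\theta$, and $\mathcal A_\theta$ has spectrum in $[\Lambda^{-2},\Lambda^2]$. The derivative of the second has components
$$\dot\Sigma_{jk}-\Sigma_{jk}(\dot\Sigma_{jj}+\dot\Sigma_{kk})/2,\qquad\dot\Sigma_{jj},\qquad\dot\Delta_j-\Delta_j\dot\Sigma_{jj}/2.$$
Its inverse is bounded because $\sum_k\Sigma_{jk}^2\le\Lambda^2$. The inverse derivative of the third consists of the bounded map in (1) and bounded diagonal maps. Thus $\nabla\mu(\theta)^{-1}$ is bounded. Moreover, with $T_1(X)=(P^\circ(X^cX^{cT}),X)$, the matrix part of $\nabla\mu(\theta)^{-1}\{T_1(X)-\mathbb ET_1(X)\}$ is $-\mathcal A_\theta^{-1}P(\mathrm{IF})$.

Put $\zeta=Y-X$. Then $f(Y)-f(X)=2X^{cT}B\zeta+\zeta^TB\zeta+b^T\zeta$. Given $X$, the $\zeta_j$ are independent and centered, with variances at most $\gamma$. So this difference has conditional mean zero and, by (10), variance at most $C\gamma(|B|^2+|b|^2)$. The constant does not depend on $\gamma$. Next,
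$$\widehat{\mathbf S}=\frac1m\sum_iY_i^cY_i^{cT}-\frac1{m(m-1)}\sum_{i\ne i'}Y_i^cY_{i'}^{cT}.$$
The last term is uncorrelated with every function of a single observation, and its covariance operator is $O(m^{-2})$. Therefore $\|\chi_2(\theta)-\mathrm{Cov}\,T_1(X)\|_2\le C\gamma+o(1)$.

By Lemma 4.1 with $a=1$, the operators $\nabla\mu$ and $\chi_2$ change by $\prec r$ between $\theta$ and $\theta_0$. This gives the bounds on $\mathbf J^{-1}$ and $\mathbf V$, and also
$$\big\|\mathbf V_{\mathbb S\mathbb S}-\mathcal A_\theta^{-1}\mathrm{Cov}\{P(\mathrm{IF})\}\mathcal A_\theta^{-1}\big\|_2\le C\gamma.\tag{11}$$
Finally, $\mathrm{Cov}\{P(\mathrm{IF})\}\preceq2\rho(\Theta)\mathcal A_\theta$ by definition, and $\|\mathcal A_\theta-\mathcal A_{\theta_0}\|_2=O(r)$. □

### A.4 Proof of Lemma 4.3

*Proof.* Let $b=(b_1,\dots,b_L)$ be polynomials of bounded degree with symmetric tensor values. Define $b_j^\sharp(y)=\mathbb E\,b_j(y+\sqrt{-1}\,\tau g_0)$. With $\mathrm{He}_l$ denoting the Hermite tensors, Taylor's formula gives
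$$b_j^\sharp(h+\tau g_0)=\sum_l\frac{\tau^l}{l!}\nabla^lb_j(h)[\mathrm{He}_l(g_0)].$$
Put
$$U_b(y,g)=g+\sum_{j=1}^L\frac1{j!}\,b_j^\sharp(y)[\,\cdot\,,\mathrm{He}_{j-1}(g)],\qquad U_b^*=U_b(h+\tau g_0,g).$$

The mean of $U_b^*$ is $b_1(h)$. Its other Hermite coefficients are the identity matrix and constant multiples of $\tau^l\nabla^lb_j(h)$ with $j+l\ge2$. We call the latter a *vertex of type $j$*. It has one output leg, $j-1$ legs for $g$, and $l$ legs for $g_0$.

The product of two Hermite polynomials is a linear combination of Hermite polynomials whose coefficients are contractions between the two coefficient tensors. The semigroup $P_t$ multiplies each Hermite degree by a scalar. By induction in (2), for $k\ge2$ every Hermite coefficient of $\Gamma_k(U_b^*)$ is therefore a linear combination of connected networks with $k$ vertices. Each vertex keeps its output leg. The number of networks and their weights depend only on $k$ and the degrees.

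We sort the networks in $\kappa_k(U_b^*)$ by their degree in $b$. The terms of degree zero give $I(k=2)\mathbf I$. For any polynomial $V$, the joint cumulant of $V$ with $k-1$ copies of $g$ is $\mathbb E\nabla_g^{k-1}V$. So the terms of degree one sum to $k\,(k-1)!\,b_k/k!=b_k$. Hence
$$\kappa_k(U_b^*)=I(k=2)\mathbf I+b_k(h)+Q_k(b)(h),\tag{12}$$
where $Q_1=0$ and each network in $Q_k(b)$ has at least two vertices other than the identity.

Suppose that $[b_j]\le C\eta^j$ for all $j$. Consider a connected network with $k$ vertices, whose nonidentity vertices have types $j_1,\dots,j_p$ with $p\ge1$. An identity vertex has only one Gaussian leg, so it must be attached to a $g$-leg of a nonidentity vertex. Thus $k-p\le\sum(j_i-1)$, that is, $k\le\sum j_i$. By Lemma A.1, the network has split norm at most $C\eta^k$.

Applying $\tau\nabla$ in $h$ adds a free leg to one vertex and preserves this bound. Consequently,
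$$[Q_k(b)]\le C\eta^k,\qquad \mathbb E|\Gamma_{L+1}(U_b^*)|\le C\sqrt D\,\eta^{L+1}.\tag{13}$$
Let $b'$ satisfy the same bounds as $b$. Since $Q$ has no terms of degree below two, replacing one vertex at a time gives
$$\max_k[Q_k(b)-Q_k(b')]\le C\eta\max_j[b_j-b'_j].\tag{14}$$

Set $b^{(0)}=c$ and $b^{(i+1)}=c-Q(b^{(i)})$ for $i\le L$. The number of steps is fixed, so the degrees and constants stay bounded. By (13), $[b_k^{(i)}]\le C\eta^k$ throughout. By (14), $\max_k[b_k^{(L)}-b_k^{(L+1)}]\le C\eta^L$.

Take $b=b^{(L)}$ and $U=U_b$. Then $b_1=c_1$ exactly, and $b+Q(b)-c=b^{(L)}-b^{(L+1)}$. Part (1) follows from (12) and (13).

For part (2), let $p$ be a polynomial of bounded degree $k$ with values in a normed space, and let $y\in\mathcal B$. The square $\{\alpha y+\alpha'rz/\|z\|_*:|\alpha|,|\alpha'|\le1/2\}$ lies in $\mathcal B$. Interpolation on this square gives
$$\|p(y+\sqrt{-1}\,z)\|\le C(1+\|z\|_*/r)^k\sup_{\mathcal B}\|p\|.$$
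By (7), $\|\sum_\alpha H_\alpha^2\|_2\le s$. So (4) yields
$$\|\tau g_0\|_*\prec\tau\sqrt m\asymp r^2.\tag{15}$$
Taking $p=\nabla b_j$ and $z=\tau g_0$ gives $\sup_{\mathcal B}\|\nabla b_j^\sharp\|_\flat\le C\eta/\tau$. The split isolating the derivative leg then gives $|b_j^\sharp(y)-b_j^\sharp(y')|\le C\eta|y-y'|/\tau$. Orthogonality of the Hermite polynomials in $g$ proves part (2). □

### A.5 Proof of Lemma 4.4

*Proof. Step 1: one round with an exact input.* For $h\in\mathcal B$ put
$$\widetilde\chi_k(h)=\gamma^{-k/2}q^{1-k/2}(\mathbf J^{-1})^{\otimes k}\chi_k(\theta_0+h).$$
Define
$$e_1(h)=\widetilde\chi_1(h)-\widetilde\chi_1(0)-\nabla\widetilde\chi_1(0)h,\qquad e_2(h)=\widetilde\chi_2(h)-\widetilde\chi_2(0),\qquad e_k=\widetilde\chi_k\quad(k\ge3).$$
At the true parameter, the vector $F=\sqrt{qm/\gamma}\,[\mathbf J^{-1}\{\overline T-\mu(\theta_0)\}-h]$ satisfies
$$\kappa_k(F)=I(k=2)\mathbf V/\gamma+e_k(h).$$

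Since $q^{-1/2}\asymp\tau\sqrt m\asymp r^2$, Lemmas 4.1 and 4.2 give, for $k+l\ge2$,
$$\tau^l\|\partial_v^a\nabla^le_k\|_\flat\prec r^{2(k+l-2)},\qquad \mathbb E|\Gamma_{L+1}(F)|\prec\sqrt D\,r^{2(L-1)}.\tag{16}$$
Here $D=\dim\mathbb V\le2n^{A+1}$.

Let $-c_k$ be the Taylor polynomial of $e_k$ at zero, of degree $L$. It depends only on known quantities. We have
$$-\nabla^lc_k(h)=\sum_{a\le L-l}\partial_h^a\nabla^le_k(0)/a!.$$
For $h\in\mathcal B$, each $\partial_h$ contributes a factor $O(r)$ to (16). When $k+l=2$, the term with $a=0$ vanishes. Hence $[c_k]\prec r^{\max(1,2k-4)}$. As $\max(1,2k-4)>k/3$, we obtain $[c_k]\le C\eta^k$. Let $U$ be given by Lemma 4.3.

Taylor's remainder and (16) give $|e_k(h)+c_k(h)|\prec\sqrt D\,r^{L+1}$ for $k\ge2$. For $k=1$, apply the remainder bound to $\nabla e_1$ and integrate from $0$ to $h$. This gives $|e_1(h)+c_1(h)|\prec|h|\,\tau^{-1}r^L\le C\sqrt{nD}\,r^L$.

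Suppose that the input of (3) is $y=h+\tau g_0$, independent of the batches. By (15), $\Pi y=y$ outside an event of negligible probability. Both $\kappa_k$ and $\Gamma_{L+1}$ are additive over the independent vectors $F$ and $U^*$. Apply Lemma 2.1 to $F+U^*$, with $\mathbf V_0=\mathbf V/\gamma+\mathbf I$. It shows that the output of (3) is within negligible distance of
$$N\{h,(\mathbf V+2\gamma\mathbf I)/(qm)\}.\tag{17}$$

*Step 2: removing the exact input.* Take $q=\lfloor\gamma n/(2Lm)\rfloor$ and $\tau^2=(C_1+2)/(qm)$. Run $L$ rounds with fresh data and fresh randomness. After each round, add independent Gaussian noise with the known covariance $\tau^2\mathbf I-(\mathbf V+2\gamma\mathbf I)/(qm)$, which is positive semidefinite by Lemma 4.2.

Let $y_t$ be this chain started at $y_0=0$. For the analysis only, let $y_t^*$ use the same data and randomness but start at an independent $y_0^*\sim N(h,\tau^2\mathbf I)$. By Step 1 and induction, $y_L^*$ is within negligible distance of $N(h,\tau^2\mathbf I)$.

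The data term in (3) cancels in $y_t-y_t^*$, and $\Pi$ is nonexpansive. So Lemma 4.3(2) gives
$$\mathbb E|y_L-y_L^*|^2\le(C\eta)^{2L}\,\mathbb E|y_0^*|^2\le CD\eta^{2L}.$$

Run one more round with $q=\lceil\lambda n/m\rceil$, the same $\tau$, and the corresponding $U$. Conditionally on everything except $g'$, the outputs from $y_L$ and $y_L^*$ are Gaussian with the same covariance. Their total variation distance is therefore at most
$$\mathbb E|U(\Pi y_L,g)-U(\Pi y_L^*,g)|\le C\sqrt{nD}\,\eta^L,$$
which is negligible. The output from $y_L^*$ is within negligible distance of (17). Adding known Gaussian noise replaces $qm$ by $\lambda n$. The number of observations used is at most $\gamma n/2+\lambda n+m$. □

### A.6 Proof of Lemma 4.5

*Proof.* We use Gaussian splitting. By sufficiency, an observation $N\{h,\mathbf V_0/(a+b)\}$ with known $\mathbf V_0$ generates independent observations $N(h,\mathbf V_0/a)$ and $N(h,\mathbf V_0/b)$.

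Let $\Sigma_0$ be the inverse of the matrix part of $\theta_0$. Put $\widetilde H=\Sigma_0^{1/2}H\Sigma_0^{1/2}$ and $\widetilde{\mathbb S}=\Sigma_0^{1/2}\mathbb S\Sigma_0^{1/2}$. It suffices to generate $n$ independent rows with law $N\{0,(\mathbf I+\widetilde H)^{-1}\}$, and then multiply them by $\Sigma_0^{1/2}$. Since $|\widetilde H|^2=\langle H,\mathcal A_{\theta_0}H\rangle$, the first observation is equivalent to $\widetilde H$ plus isotropic noise on $\widetilde{\mathbb S}$ with variance $2/\{(1+8\gamma)n\}$.

*Step 1: the linear term.* Put
$$\ell=\lceil1/\gamma\rceil+1,\qquad\alpha=\{(1-2\gamma)(\ell-1)\}^{-1},\qquad n_t=2(1+\gamma)\alpha^2tn.$$
Then $\sum_{t<\ell}n_t\le(1+\gamma)^2(1-2\gamma)^{-2}n\le(1+8\gamma)n$. Split the observation into independent copies $\widehat H_t$, $1\le t<\ell$, with noise variances $2/n_t$.

With independent standard Gaussian $n\times d$ matrices $\mathbf N_t$, consider the recursion
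$$\mathbf G_1=\ell^{-1/2}\mathbf N_1,\qquad\mathbf G_{t+1}=\mathbf G_t(\mathbf I-\alpha\widetilde H)+\ell^{-1/2}\mathbf N_{t+1}.\tag{18}$$
The rows of $\mathbf G_t$ are independent centered Gaussian vectors. Their covariance is $\ell^{-1}\sum_{j=0}^{t-1}(\mathbf I-\alpha\widetilde H)^{2j}$, which equals $(t/\ell)\mathbf I+O(r)$ in spectral norm.

We claim that, outside an event of negligible probability,
$$|\mathbf G_tB|^2\le(1+\gamma)(nt/\ell)|B|^2\qquad\text{for all }B\in\widetilde{\mathbb S}.\tag{19}$$
The left side is a sum of $n$ independent positive semidefinite forms $B\mapsto|Bz|^2$. Each has norm at most $C\max_j\sum_{k:(j,k)\in\mathcal E}(\Sigma_0^{1/2}z)_k^2\prec m$. Discard the forms whose norm exceeds $R=n^{1-\epsilon/2}$. This changes the sum with negligible probability and can only decrease its mean. Inequality (4), with variance parameter $O(nR)$, proves (19).

Given a matrix $\mathbf G_t$ satisfying (19), the matrix $\mathbf G_t(\mathbf I-\alpha\widehat H_t)$ is Gaussian with mean $\mathbf G_t(\mathbf I-\alpha\widetilde H)$. Its covariance is known, and has norm at most $\alpha^2(2/n_t)(1+\gamma)nt/\ell=1/\ell$. Adding the complementary Gaussian noise carries out (18) exactly. So $\mathbf G_\ell$ can be simulated with negligible error.

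*Step 2: the remaining terms.* Define $w$ by
$$\frac1{1+x}=\frac{1-2\gamma}\ell\sum_{j=0}^{\ell-1}(1-\alpha x)^{2j}+\gamma\{2+w(x)\}.$$
The choice of $\alpha$ gives $w(0)=w'(0)=0$. Suppose that $\mathbf N$ is independent of $\mathbf G_\ell$ and has independent $N\{0,2\mathbf I+w(\widetilde H)\}$ rows. Then $\sqrt{1-2\gamma}\,\mathbf G_\ell+\sqrt\gamma\,\mathbf N$ has the required law.

Let $w_L$ be the Taylor polynomial of $w$ of degree $L$. Put $c_2(h)=\mathbf I_n\otimes w_L(\widetilde H)$, and $c_k=0$ for $k\ne2$. We check that $[c_2]\le Cr$.

First, $\|c_2\|_\flat\le Cr^2$ on $\mathcal B$. For $l\ge1$, the tensor $\nabla^lc_2$ is a finite sum of terms
$$\mathbf I_n\otimes B_0H_1B_1\cdots H_lB_l,\qquad\prod_i\|B_i\|_2\le Cr^{\max(2-l,0)},$$
with free legs $H_i\in\mathbb S$. Each link $(x,H_i,x')\mapsto x^TH_ix'$ has split norm at most $\sqrt s$ by (7), and its split isolating $H_i$ has norm one.

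If a split separates the two output legs, then $\mathbf I_n$ contributes a factor $1$, and the links contribute at most $s^{l/2}$ by Lemma A.1. Otherwise $\mathbf I_n$ contributes $\sqrt n$, and some $H_i$ lies on the side opposite the output legs. Apply that link first, as a map from $H_i$ to $(x,x')$, and then apply the two remaining chains. The links now contribute at most $s^{(l-1)/2}$. In both cases,
$$\tau^l\|\nabla^lc_2\|_\flat\le Cr^{\max(2-l,0)}(\tau\sqrt n)(\tau\sqrt s)^{l-1}\le Cr\le C\eta^2.$$

Apply Lemma 4.3 with $D=nd$, using the second observation as the input. Since $|\mathbf I_n\otimes(w-w_L)(\widetilde H)|\le C\sqrt{nd}\,r^{L+1}$, Lemma 2.1 shows that $U^*+g'$ simulates $\mathbf N$ with negligible error. □

### A.7 Proofs of Theorems 4.1 and 3.1

*Proof of Theorem 4.1.* Apply Lemma 4.4 with $\lambda=(1+8\gamma)\{\rho(\Theta)+C_1\gamma\}+\gamma$, which is bounded by Lemma 3.1. Split the result into two parts, with $\lambda$ replaced by $\lambda-\gamma$ and by $\gamma$. By Lemma 4.2, adding known Gaussian noise turns the matrix part of the first, and the whole of the second, into the two inputs of Lemma 4.5. □

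*Proof of Theorem 3.1.* Compute $\widehat{\mathbf R}$ and $\widehat\Delta$ from $\lfloor\gamma n\rfloor$ observations. By Hoeffding's inequality, all sample means and covariances have error $O(\sqrt{\log n/n})$ outside an event of negligible probability. The inverse of the moment equations is smooth on a fixed neighborhood of the compact set allowed by (A1) and (A2). Hence
$$\|\widehat{\mathbf R}-\Sigma\|_{\max}+\|\widehat\Delta-\Delta\|_\infty\le C\sqrt{\log n/n}.$$
Moreover, $\widehat{\mathbf R}-\Sigma$ equals the sample average of $\mathrm{IF}$ plus a matrix with entries $O(\log n/n)$.

In case (1), the entries of $\mathrm{IF}$ are bounded, so $\|\mathrm{IF}\|_2\le Cd$. For unit $u$, Lemma 3.1 gives $\mathbb E|\mathrm{IF}\,u|^2=\sum_j\mathrm{Var}(e_j^T\,\mathrm{IF}\,u)\le Cd$. By (4), outside an event of negligible probability,
$$\|\widehat{\mathbf R}-\Sigma\|_2\le C\sqrt{d\log n/n}+Cd\log n/n=o(r).$$
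Take $\mathcal E$ to consist of all pairs, and $\theta_0=(\widehat{\mathbf R}^{-1},\widehat\Delta)$.

In case (2), use Theorem 6 of Cai et al. (2011). It states that the CLIME estimator with tuning parameter $t\ge\|\Omega\|_{L_1}\|\widehat{\mathbf R}-\Sigma\|_{\max}$ has entrywise error at most $4\|\Omega\|_{L_1}t$. Take $t=CK\sqrt{\log n/n}$. For large $C_0$, thresholding at $(C_0/2)\sqrt{\log n/n}$ recovers the support $\mathcal E$ of $\Omega$. The thresholded matrix $\Omega_0$ satisfies $\|\Omega_0-\Omega\|_2\le Cs\sqrt{\log n/n}=o(r)$. Take $\theta_0=(\Omega_0,\widehat\Delta)$.

In either case, condition on the pilot. Apply Theorem 4.1 to the remaining observations and to the elements of $\Theta$ that are compatible with $(\mathcal E,\theta_0)$. If the pilot is undefined or no element is compatible, return an arbitrary value. The total error is $O(n^{-A-1})$. Decreasing $\gamma$ by a constant factor completes the proof. □

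### A.8 Proof of Theorem 3.2

*Proof.* At $\Sigma=\mathbf I$, the entries $\mathrm{IF}_{jk}$ with $j<k$ are uncorrelated and have variances at most $\rho_M$. So $\rho(\mathbf I,\Delta)\le\rho_M$.

Decrease $\epsilon$ so that $n^{-c}=o(r)$, and let $\mathcal E$ consist of all pairs. Apply (11) with $\theta_0=(\mathbf I,\Delta)$, once with $\theta=\theta_0$ and once with $\theta=(\Sigma^{-1},\Delta)$. The two covariance operators of $\mathrm{IF}$ then differ by at most $C\gamma$ for large $n$. Since $\gamma$ is arbitrary, $\limsup\rho(\Theta)\le\rho_M$. Theorem 3.1 gives the first claim.

For the second claim, set all cutoffs equal to a maximizer in the definition of $\rho_M$. Compare $\Sigma=\mathbf I$ with $\Sigma=\mathbf I+n^{-1/2}(e_1e_2^T+e_2e_1^T)$. Only two coordinates are involved. The Fisher information at independence is $1$ for the Gaussian pair and $1/\rho_M$ for the $2\times2$ table.

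By local asymptotic normality, the total variation distance between the two hypotheses tends to $2\Phi(1/2)-1$ for the latent sample. For the binary sample it tends to $2\Phi(\sqrt{\lambda/\rho_M}/2)-1$. A kernel cannot increase this distance, so $\liminf\delta$ is at least half the difference of the two limits. □

### A.9 Proof of Theorem 3.3

*Proof.* Let $\beta=c\sqrt{\log n/n}$, $p=\lfloor d/2\rfloor$ and $\Delta=0$. For $j\le p<k\le2p$, consider
$$\Sigma=\mathbf I\pm\beta(e_je_k^T+e_ke_j^T).$$
These matrices belong to the stated class for large $n$.

Code the data as signs $x_{ij}$, and let $\mathbf X_1,\mathbf X_2$ be the two $N\times p$ blocks. Let $\mathbb E_0$ denote expectation under independent uniform signs. With $\varrho=(2/\pi)\arcsin\beta$, the likelihood ratios are $\prod_i(1\pm\varrho x_{ij}x_{ik})$. Half their difference is
$$\mathbf L_{jk}=\sum_{S\subset\{1,\dots,N\},\ |S|\text{ odd}}\varrho^{|S|}\prod_{i\in S}x_{ij}x_{ik}.$$

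*Step 1: the spectral norm of $\mathbf L$.* We show that
$$\mathbb E_0\|\mathbf L\|_2\le\{1+o(1)\}\varrho p.\tag{20}$$
Write $\mathbf L=\varrho\mathbf X_1^T\mathbf X_2+\mathbf L'$. We have $\mathbb E_0\|\mathbf X_i\|_2\le\sqrt p+C\sqrt N$ (Vershynin, 2012, Theorem 5.39), and $N=o(p)$. So the first term satisfies (20).

Given $\mathbf X_1$, the columns of $\mathbf L'$ are independent and have a common second moment matrix $\Upsilon$. For such matrices, Theorem 5.48 of Vershynin (2012) gives, after averaging over $\mathbf X_1$,
$$\mathbb E_0\|\mathbf L'\|_2^2\le Cp\,\mathbb E_0\|\Upsilon\|_2+C\log p\ \mathbb E_0\max_k|\mathbf L'_{*k}|^2.$$
Here $\Upsilon_{jj'}=\sum_S\varrho^{2|S|}\prod_{i\in S}x_{ij}x_{ij'}$, with the sum over odd $|S|\ge3$. Its diagonal entries are at most $e^{N\varrho^2}$. Its off-diagonal entries have second moment at most $C(N\varrho^4)^3$. Thus
$$\mathbb E_0\|\Upsilon\|_2\le e^{N\varrho^2}+Cp(N\varrho^4)^{3/2}.$$

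For fixed $u\ge1$, Bonami's hypercontractive inequality gives
$$\{\mathbb E_0|\mathbf L'_{jk}|^{2u}\}^{1/u}\le\sum_S\{(2u-1)\varrho^2\}^{|S|}\le e^{2uN\varrho^2}.$$
Hence $\mathbb E_0\max_k|\mathbf L'_{*k}|^2\le p^{1+1/u}e^{2uN\varrho^2}$. Since $N\varrho^2\le\lambda c^2\log n$, we obtain
$$\frac{\mathbb E_0\|\mathbf L'\|_2^2}{\varrho^2p^2}\le CN^{3/2}\varrho^4+Cn^{1+2u\lambda c^2}p^{1/u-1}.$$
Choose $u$ with $(1+\epsilon)(1-1/u)\ge1+\epsilon/2$, and then $c$ with $2u\lambda c^2\le\epsilon/4$. The right side tends to zero, which proves (20).

*Step 2: a statistic that no kernel can reproduce.* For an $n\times d$ matrix with blocks $\mathbf Z_1,\mathbf Z_2$ as above, put $\mathbf S=\mathbf Z_1^T\mathbf Z_2/n$. Reset $\mathbf S$ to zero unless $\|\mathbf S\|_{\max}\le C'\beta$ and its nuclear norm is at most $1.1p$.

The nuclear norm is at most $|\mathbf Z_1||\mathbf Z_2|/n$. So, for a large constant $C'$, the reset has probability $O(n^{-2})$ under each of the Gaussian laws considered. The mean of $\pm\mathbf S_{jk}$ under the law indexed by $(j,k,\pm)$ is therefore $\{1-o(1)\}\beta$.

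Suppose that a kernel has total variation error at most $\delta$, and compute $\mathbf S$ from its output. The same mean is then at least $\{1-o(1)-2C'\delta\}\beta$. Average over $(j,k,\pm)$ and change measure to $\mathbb E_0$. Duality of the spectral and nuclear norms, together with (20), gives
$$\{1-o(1)-2C'\delta\}\beta\le p^{-2}\,\mathbb E_0\langle\mathbf L,\mathbf S\rangle\le1.1\{2/\pi+o(1)\}\beta.$$
Since $2.2/\pi<1$, the error $\delta$ is bounded away from zero. □

### A.10 Proof of Corollary 5.1

*Proof.* On $n$ separate observations, choose $\widehat x_j$ so that the empirical frequency of $\{X_j>\widehat x_j\}$ is closest to $1/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality and (A2'), the true probabilities of these events all lie in $[\Phi(-M-1),\Phi(M+1)]$, outside an event of negligible probability.

Condition on these observations. By monotonicity, $I(X_j>\widehat x_j)=I(Z_j>\Delta_j)$ almost surely, for some $\Delta_j$ with $|\Delta_j|\le M+1$. Apply Theorem 3.1 and Lemma 3.1 to the remaining observations, with $M+1$ and $A+1$ in place of $M$ and $A$. □
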